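# Short Proofs for Local Search in Rounds on General Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to find a local minimum of a function on a connected $n$-vertex graph when the queries are submitted in $t$ batches. Brânzei, Panageas, and Paparas proved that $4tn^{1/t}(s\Delta)^{1-1/t}$ queries suffice deterministically, for separation number $s$ and maximum degree $\Delta$. They also proved that randomized algorithms need $\Omega(tn^{1/t}-t)$ queries.

We give short, self-contained proofs of both theorems. The upper bound follows by tracking one shrinking set of vertices, and its constant improves from $4$ to $2^{1-1/t}$. The lower bound follows by running the algorithm on randomly guessed answers, and takes the explicit form $\frac45(tn^{1/t}-t)$ for all $n$ and $t$.

## 1 Introduction

Many optimization methods settle for a solution that no small change can improve. The query model isolates the cost of finding one. The candidate solutions are the vertices of a known graph, and the objective can be evaluated only by asking an oracle. When evaluations are slow but can run in parallel, both the number of queries and the number of rounds matter.

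Brânzei, Panageas, and Paparas [BPP26] proved an upper and a lower bound on this trade-off for arbitrary connected graphs. We reprove both at full strength. No result from their paper is assumed, and the only outside facts we use are the AM–GM inequality and the concavity of $x^{1/t}$.

### 1.1 Model

Throughout, $G=(V,E)$ is a known connected undirected graph on $n$ vertices, and $f:V\to\mathbb R$ is unknown. Querying $v$ returns $f(v)$. The task is to output a *local minimum*, meaning a vertex with no neighbor of smaller value. A *$t$-round algorithm* submits $t$ possibly empty batches of queries, each chosen from the answers to earlier batches, and then outputs a vertex.

**Query Complexity.** The cost of an algorithm is its worst-case total number of queries. The *deterministic query complexity* is the least cost of a deterministic algorithm that is always correct. The *randomized query complexity* is the least cost of a randomized algorithm that is correct with probability at least $9/10$ on each input.

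**Graph Features.** We write $\Delta$ for the maximum degree. The *separation number* $s$ is the least integer with the following property. The vertex set $U$ of any subgraph can be partitioned into a *separator* of size at most $s$ and two *sides* $A,B$, each of size at most $2|U|/3$, so that no edge of the subgraph joins $A$ to $B$.

### 1.2 Our Results

The first theorem implies Theorem 1 of [BPP26], where the bound is $\min\{n,\,4tn^{1/t}(s\Delta)^{1-1/t}\}$.

**Theorem 1.** *For every $t\ge2$, some deterministic $t$-round algorithm finds a local minimum on $G$ with at most $\min\{n,\ t\,n^{1/t}(2s\Delta)^{1-1/t}\}$ queries.*

The search rule is that of [BPP26]: cut the graph into small components, and continue in those adjacent to the best vertex seen so far. Their proof first builds a multilevel decomposition of the whole graph. Correctness then takes five cases on the levels of two vertices, together with an inductive non-exploration lemma. The query count takes a further analysis of rounding errors.

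We instead cut a single set of surviving vertices, which shrinks by definition. Correctness reduces to one question: was the output queried before or after a given component was discarded? No hierarchy, non-exploration lemma, or rounding is needed.

The second theorem implies Theorem 2 of [BPP26], including the uniformity of its constant in $n$ and $t$.

**Theorem 2.** *Let $t\ge1$. If a randomized $t$-round algorithm on $G$ makes at most $q$ queries and succeeds with probability at least $c$ on each input, then*
$$cn\le(1+q/t)^t.$$
*In particular, the randomized query complexity in $t$ rounds is at least $\frac45(tn^{1/t}-t)$.*

We keep the hard functions of [BPP26], along with their observation that a batch $Q$ has at most $|Q|+1$ possible replies. Their proof goes on to characterize the candidate sets of all histories, equate expected branching with expected shrinkage, and solve a concave minimization problem. We replace those three steps with one experiment, in which the algorithm runs without an oracle and each reply is guessed.

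Their proof also gives $\Omega(ctn^{1/t}-t)$ for the *expected* number of queries at success probability $c$. Proposition 1 recovers this refinement from the same experiment. We do not revisit their separate proposition on parallel steepest descent.

## 2 Related Work

**General Graphs.** The query complexity of local search was studied by Aldous [Ald83] on the hypercube. Llewellyn, Tovey, and Trick [LTT89] introduced the method of querying a separator and continuing on the side indicated by its best vertex. Santha and Szegedy [SS04] refined it to use $O((s+\Delta)\log n)$ queries when rounds are unrestricted.

**Search in Rounds.** Brânzei and Li [BL22] studied local search in rounds on grids. Their constant-round algorithm keeps one current subcube and balances the work across rounds, and our analysis has the same shape. For a sorted array, Brânzei, Paparas, and Recker [BPR20] proved lower bounds of order $tn^{1/t}$, for $t\le\lceil\log_2 n\rceil$, by induction on the rounds. The closest work is [BPP26], which also appears as a case study in [W+26]. We know of no other proof of its two theorems.

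**Separators and Decision Trees.** Deleting separators recursively to obtain small components goes back to Lipton and Tarjan [LT80]; see [DW22] for a version in terms of treewidth. Lemma 1 is this folklore fact. In [BPP26] it is proved with constant $3$ by a charging argument, whereas a direct induction gives $2$. Lemma 2 is Kraft's inequality [Kra49] for a decision tree with variable branching, and proving that inequality by a random descent from the root is standard. Our contribution is to show that these elementary arguments suffice for both theorems.

## 3 Algorithms

We need one fact about separators. Its short proof is in Appendix A.

**Lemma 1 (Shattering).** *For every $U\subseteq V$ and real $K>0$, some set $S\subseteq U$ with $|S|\le 2s|U|/K$ leaves no component of $G[U\setminus S]$ with more than $K$ vertices.*

With two rounds, one queries such a set for $U=V$, and then queries the at most $\Delta$ components adjacent to its best vertex. This costs at most $2sn/K+\Delta K$. With more rounds, we apply the lemma again to the union of those components.

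**Theorem 1 (restated).** *For every $t\ge2$, some deterministic $t$-round algorithm finds a local minimum on $G$ with at most $\min\{n,\ t\,n^{1/t}(2s\Delta)^{1-1/t}\}$ queries.*

*Proof.* If $n=1$, no query is needed, so let $n\ge2$. Then $s,\Delta\ge1$. If $2s\Delta\ge n$, querying every vertex meets the bound. Otherwise set
$$\rho=(2s\Delta/n)^{1/t}<1,\qquad q=n^{1/t}(2s\Delta)^{1-1/t}=2s\Delta/\rho=n\rho^{t-1}.$$
The *best* vertex of a set is the one of least value, with ties broken by a fixed order on $V$.

**Algorithm 1.** Start with $R_0=V$.

- **Round $i$, for $1\le i<t$.**
  1. Apply Lemma 1 to $R_{i-1}$ with $K_i=n\rho^i/\Delta$, and query the resulting set $S_i$.
  2. Let $v_i$ be the best vertex queried in rounds $1,\dots,i$.
  3. Let $R_i$ be the union of the components of $G[R_{i-1}\setminus S_i]$ that contain a neighbor of $v_i$. *Discard* the other components.
- **Round $t$.** Query all of $R_{t-1}$. Output the best vertex $v^*$ queried in any round.

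Since $G$ is connected and $K_1<n$, the set $S_1$ is nonempty, so every $v_i$ is defined.

**Correctness.** A vertex that is never queried lies in a component $C$ discarded in some round $i$.

- If $v^*$ was queried by the end of round $i$, then $v^*=v_i$, which has no neighbor in $C$.
- If $v^*$ was queried later, then $v^*\in R_i$. It therefore lies in another component of $G[R_{i-1}\setminus S_i]$, and again has no neighbor in $C$.

So every neighbor of $v^*$ was queried. As the best queried vertex, $v^*$ is a local minimum.

**Query Complexity Analysis.** Round $i$ keeps at most $\Delta$ components, so $|R_i|\le\Delta K_i=n\rho^i$. Also $|R_0|=n$. Hence round $i<t$ makes at most
$$2s|R_{i-1}|/K_i\le 2s\Delta/\rho=q$$
queries, and round $t$ makes $|R_{t-1}|\le n\rho^{t-1}=q$. No vertex is queried twice, so the total is at most $\min\{n,tq\}$. ∎

## 4 Lower Bounds

Fix a spanning tree of $G$ with root $r$, and let $d(x)$ be the depth of $x$ in it. The *ancestors* of $v$ are the vertices of the tree path from $r$ to $v$, including both ends.

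**Definition 1 (Hard functions [BPP26]).** For $v\in V$, let
$$f_v(x)=\begin{cases}-d(x)&\text{if $x$ is an ancestor of $v$,}\\ \phantom{-}d(x)&\text{otherwise.}\end{cases}$$

**Remark 1.** No vertex $x\ne v$ is a local minimum of $f_v$. If $x$ is an ancestor of $v$, its child towards $v$ has a smaller value. Otherwise its parent does. So a correct run on $f_v$ must output $v$.

### 4.1 Properties of the Construction

Consider a deterministic $t$-round algorithm $\mathcal A$. Let $\Psi$ be the set of vertices $v$ such that $\mathcal A$ outputs $v$ on input $f_v$. Let $q_i(v)$ be the size of its $i$-th batch on that input, and put
$$P(v)=\prod_{i=1}^t\bigl(q_i(v)+1\bigr).$$

**Lemma 2 (Guessing).** *We have $\sum_{v\in\Psi}1/P(v)\le1$.*

*Proof.* Run $\mathcal A$ without an oracle. Whenever it submits a batch $Q$, draw a fresh uniformly random $u\in Q\cup\{r\}$ and answer according to $f_u$. If inconsistent answers leave $\mathcal A$ undefined, stop with no output.

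Fix $v\in\Psi$. If $u$ is the deepest ancestor of $v$ in $Q\cup\{r\}$, then $u$ and $v$ have the same ancestors in $Q$, so $f_u$ and $f_v$ agree on $Q$. Thus, given that the earlier rounds matched the true run on $f_v$, round $i$ matches it with probability at least $1/(q_i(v)+1)$.

The experiment therefore outputs $v$ with probability at least $1/P(v)$. The probabilities of distinct outputs sum to at most $1$. ∎

### 4.2 Lower Bound for $t$ Rounds

**Theorem 2 (restated).** *Let $t\ge1$. If a randomized $t$-round algorithm on $G$ makes at most $q$ queries and succeeds with probability at least $c$ on each input, then $cn\le(1+q/t)^t$. In particular, the randomized query complexity in $t$ rounds is at least $\frac45(tn^{1/t}-t)$.*

*Proof.* Fix the algorithm's coins. Since $\sum_i q_i(v)\le q$, AM–GM gives $P(v)\le(1+q/t)^t$ for every $v$. Lemma 2 then gives $|\Psi|\le(1+q/t)^t$. By Remark 1, the average of $|\Psi|$ over the coins is at least $cn$, which proves the first claim.

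Equivalently, $q\ge g(cn)$, where $g(x)=t(x^{1/t}-1)$ is increasing and concave with $g(1)=0$. For $c=9/10$ and $n\ge2$, this yields
$$q\ge g\bigl(\tfrac9{10}n\bigr)\ge g\bigl(\tfrac45n+\tfrac15\bigr)\ge\tfrac45\,g(n).$$
For $n=1$ the claimed bound is zero. ∎

### 4.3 Lower Bound for Expected Cost

This subsection is not needed for either theorem. It covers algorithms that are charged for their expected number of queries.

**Proposition 1.** *Suppose a randomized $t$-round algorithm succeeds with probability at least $c$ on each input. On $f_v$ with $v$ uniformly random, its expected number of queries is at least*
$$ct(n^{1/t}-1)-(1-c)\ \ge\ ctn^{1/t}-t.$$

*Proof.* Fix the coins. Let $k=|\Psi|$ and $W=\sum_{v\in V}\sum_{i=1}^t q_i(v)$. We claim that
$$W\ge kt(n^{1/t}-1)-(n-k).\tag{1}$$
This is clear if $k=0$, so let $k\ge1$. The size $q_1$ of the first batch does not depend on the input. For each $v\in\Psi$, list the $t$ numbers
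$$\tfrac nk(q_1+1),\quad q_2(v)+1,\quad\dots,\quad q_t(v)+1.$$
These $kt$ numbers have sum at most $W+n+k(t-1)$. Their product is $(n/k)^k\prod_{v\in\Psi}P(v)$. This is at least $n^k$, because Lemma 2 and AM–GM give $\prod_{v\in\Psi}P(v)\ge k^k$. By AM–GM again, their sum is at least $ktn^{1/t}$, which proves (1).

Now divide (1) by $n$ and average over the coins. The right side is affine and increasing in $k$, and $\mathbb E[k]\ge cn$, so the first bound follows. The second uses $ct+1-c\le t$. ∎

## Methodology

This note was written by an AI model, starting from the statements and constructions of [BPP26]. The proofs involve no computation and have not been machine-checked.

## A Appendix: Algorithms

**Lemma 1 (restated).** *For every $U\subseteq V$ and real $K>0$, some set $S\subseteq U$ with $|S|\le 2s|U|/K$ leaves no component of $G[U\setminus S]$ with more than $K$ vertices.*

*Proof.* Call a set *large* if it has more than $K$ vertices. If $U$ is not large, delete nothing. Otherwise delete a separator of $G[U]$ and recurse on its sides $A$ and $B$. No large component remains.

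We show by induction on $|U|$ that a large set $U$ uses at most $2|U|/K-1$ separators.

- If neither side is large, it uses one, and $1<2|U|/K-1$.
- If exactly one side is large, say $A$, it uses at most $2|A|/K$. This suffices because $|U|\ge\frac32|A|>|A|+K/2$.
- If both sides are large, it uses at most $1+(2|A|/K-1)+(2|B|/K-1)\le2|U|/K-1$.

Each separator has at most $s$ vertices, so their union $S$ satisfies $|S|\le2s|U|/K$. ∎
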